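# How Many Regularizing Sequences Does SLOPE Need? Sharp Limits on Approaching the Oracle Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Lu characterized the smallest error that SLOPE can reach in linear regression with i.i.d. Gaussian design and $n/p\to\delta$. Their optimal regularizing sequence depends on the signal distribution, and they asked whether a small class of sequences, suitable for grid search, can come close to it. We give matching upper and lower bounds in the same asymptotic model. Let $N(\varepsilon)$ be the length of the shortest list that, for every signal distribution and noise level, contains a sequence whose prediction efficiency after optimal rescaling is within $\varepsilon$ of the oracle's. If $\delta<1$, or if at least a fixed positive fraction of the coefficients vanish, then $\log N(\varepsilon)\asymp\log^3(1/\varepsilon)/\log\log(1/\varepsilon)$. If $\delta>1$ and dense signals are allowed, then $\log N(\varepsilon)\asymp\varepsilon^{-1/4}\log^{5/4}(1/\varepsilon)$. We also show that sequences with $k$ distinct values have worst-case loss of order $k^{-2}$, whereas sequences with $k$ affine pieces lose $O(k^{-4}\log k)$. In the second regime this last bound is sharp, logarithm included.

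## I. Introduction

### A. Motivation and Problem Setup

Given observations $\boldsymbol y=\boldsymbol A\boldsymbol\beta+\boldsymbol w$ with $\boldsymbol A\in\mathbb R^{n\times p}$, the SLOPE estimator [2] is
$$
\widehat{\boldsymbol\beta}\in\arg\min_{\boldsymbol b}\ \tfrac12\|\boldsymbol y-\boldsymbol A\boldsymbol b\|^2+\sum_{i=1}^p\lambda_i|b|_{(i)},
$$
where the weights $\lambda_i\ge0$ and the magnitudes $|b|_{(i)}$ are sorted in the same order. Hu and Lu [1] computed its limiting mean square error (MSE) under Gaussian design. They also reduced the best choice of weights to an infinite-dimensional convex program, whose input is the distribution of the signal.

In practice one chooses among a limited supply of sequences, such as LASSO, OSCAR [3] or Benjamini–Hochberg weights. The last open problem in [1] asks whether restricted classes can approximate the optimum, and points out that a grid over $p$ free weights is out of reach. We study two quantitative versions of this problem:

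1. How long must a list of candidate sequences be, if it has to contain a nearly optimal one for every signal?
2. How much is lost by using step or piecewise affine sequences?

### B. Main Contributions

We measure performance by the *efficiency*, the ratio of the noise variance to the limiting prediction error. The overall scale of each candidate may be tuned freely.

*1) Sparse or underdetermined problems.* Suppose that $\delta<1$, or that the fraction of nonzero coefficients is at most $\rho<1$. Then accuracy $\varepsilon$ needs a list of length
$$
\exp\Theta\big(\log^3(1/\varepsilon)/\log\log(1/\varepsilon)\big).
$$
A quasi-polynomial grid therefore suffices, and no polynomial grid does, however it is designed.

*2) Dense overdetermined problems.* If $\delta>1$ and dense signals are allowed, the length becomes
$$
\exp\Theta\big(\varepsilon^{-1/4}\log^{5/4}(1/\varepsilon)\big).
$$
The hard signal distributions are wide Gaussians with a very small ripple.

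*3) Steps and affine pieces.* The worst-case loss of $k$-level SLOPE is of order $k^{-2}$ in every regime. With $k$ affine pieces and free breakpoints it is $O(k^{-4}\log k)$, which is sharp in the dense overdetermined regime.

Along the way we show that the MSE lower bound of [1] is always attained. For $\delta\le1$ this was left open there.

### C. Related Work

*1) Design of SLOPE sequences.* Zhang and Bu [4] introduced $k$-level SLOPE and algorithms for tuning it. Bu, Klusowski, Rush and Wu [5] analyzed two levels, building on the variational treatment in [6]. Wang, Weng and Maleki [7] proved that one level is optimal at low noise for sparse signals without ties. To our knowledge, no rate of convergence to the oracle that is uniform over signals was known for these classes, nor any lower bound for arbitrary lists.

*2) Optimal convex estimation.* Celentano and Montanari [8] bound the error of general symmetric convex penalties, and [9] treats rotationally invariant designs. These works do not restrict the complexity of the penalty. Our formula for the oracle is the *antitonic score projection* of Feng, Kao, Xu and Samworth [10], who developed it for choosing a convex loss. That construction is theirs, and we apply it to the scalar channel of [1].

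*3) Approximation theory.* Bounded monotone functions have $L^2$ metric entropy of order $1/\varepsilon$ [12], far above both of our rates. We borrow three standard tools: coding entire functions by Taylor coefficients [11], adaptive partitions for piecewise polynomial approximation [12], and Jensen's formula for counting zeros of Gaussian mixtures, as used in [13].

### D. Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $\bar g(v)=\int_0^vg$. The cone of nonnegative nonincreasing functions in $L^2(0,1)$ is $\mathcal K$, and $\Pi$ is the projection onto it. For $g\in\mathcal K$, $\mu_g=-dg$ is the Stieltjes measure on $(0,1]$, with $g=0$ beyond $1$. Throughout, $H\sim\mathcal N(0,1)$ has density $\varphi$ and is independent of $B$. Constants $c,C$ and those implicit in $\asymp$ depend only on $\delta$ and $\rho$.

### E. Asymptotic Setting

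We work under assumptions (A.1)–(A.4) of [1]. The entries of $\boldsymbol A$ are i.i.d. $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,\infty)$. The empirical laws of the signal, noise and weights converge in Wasserstein-2 distance. The signal limit is $B$, and the noise limit has second moment $\sigma_w^2>0$.

The weights are described by their *profile* $\lambda\in\mathcal K$, where $\lambda(v)$ is the limiting weight at rank $vp$ from the top. A profile is *admissible* if $\lambda\ne0$ or $\delta>1$.

For a random variable $Y$, let $Q_Y(v)$ be the upper $v$-quantile of $|Y|$. Let $\eta(\cdot;Y,\lambda)$ minimize $\frac12\mathbb E(Y-f(Y))^2+\langle\lambda,f\circ Q_Y\rangle$ over odd, nondecreasing, 1-Lipschitz $f$.

**Fact 1** ([1], Proposition 1, Theorem 1 and Appendix).

(i) The function $\eta$ is the limit, in normalized $\ell_2$ distance, of the SLOPE proximal operator.

(ii) For admissible $\lambda$, the MSE converges in probability to $\delta(\sigma_*^2-\sigma_w^2)$. Here $(\sigma_*,\tau_*)$ is the unique solution of
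$$
\sigma^2=\sigma_w^2+\mathsf e/\delta,\qquad 1=\tau(1-\mathsf d/\delta),
$$
where $\mathsf e=\mathbb E(\eta(Y)-B)^2$, $\mathsf d=\mathbb E\eta'(Y)$, $Y=B+\sigma H$ and $\eta=\eta(\cdot;Y,\tau\lambda)$.

(iii) There is a convex–concave function $\Psi(\sigma,\theta)$ such that $\sigma_*$ is the unique minimizer of $\max_{\theta\ge0}\Psi(\sigma,\theta)$ over $\sigma\ge\sigma_w$. With $\tau=\sigma/\theta$,
$$
\partial_\sigma\Psi=\frac{\theta}{2\sigma^2}\Big(\sigma^2-\sigma_w^2-\frac{\mathsf e}{\delta}\Big),\qquad
\partial_\theta\Psi=\frac{\sigma^2+\sigma_w^2}{2\sigma}+\frac1\delta\Big(\frac{\mathsf e}{2\sigma}-\sigma\mathsf d\Big)-\theta .
$$

The limiting prediction error on a new row is $\sigma_*^2$. We define
$$
\mathcal E(\lambda)=\frac{\sigma_w^2}{\sigma_*^2}=\Big(1+\frac{\mathrm{MSE}}{\delta\sigma_w^2}\Big)^{-1},\qquad\mathcal E_{\rm opt}=\sup_\lambda\mathcal E(\lambda),
$$
and set $\mathcal E=0$ for an inadmissible profile.

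### F. Paper Outline

Section II reduces the problem to a scalar one. Section III states the main theorems, Section IV proves them, and Section V lists what remains open. The reductions of Section II are proved in the Appendix.

## II. Proximal Problem and the Oracle Profile

Fix $B$ and take $Y=B+H$. Define
$$
q(y)=\mathbb E[\varphi(y-B)+\varphi(y+B)],\qquad V(y)=\mathbb P(|Y|>y),\qquad Q=V^{-1}.
$$
Thus $q$ is the density of $|Y|$ on $[0,\infty)$. It extends to an entire function with
$$
|q(z)|\le q(\operatorname{Re}z)\,e^{(\operatorname{Im}z)^2/2},\qquad q\le\sqrt{2/\pi}\ \text{ on }\mathbb R. \tag{1}
$$
We move freely between the variables $y$ and $v=V(y)$. Members of $\mathcal K$ are nondecreasing in $y$. Put
$$
J=q\circ Q,\qquad s=J'=-(q'/q)\circ Q,\qquad\lambda_\star=\Pi s .
$$
Then $\lambda_\star=\hat J'$, where $\hat J$ is the least concave nondecreasing majorant of $J$. We call $\mathcal C=\{v\in(0,1]:\hat J(v)=J(v)\}$ the *contact set*.

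Let $\tilde B$ be $B$ times an independent random sign. Tweedie's formulas read
$$
y-s=\mathbb E[\tilde B\mid\tilde B+H=y],\qquad \frac{ds}{dy}=1-\operatorname{Var}(\tilde B\mid\tilde B+H=y). \tag{2}
$$
For $g\in\mathcal K$, define the *gain* and the *defect*
$$
G(g)=2\langle g,s\rangle-\|g\|^2=2\int J\,d\mu_g-\|g\|^2,
$$
$$
D(g)=G(\lambda_\star)-G(g)=\|g-\lambda_\star\|^2+2\int(\hat J-J)\,d\mu_g . \tag{3}
$$

**Lemma 1.** For $\lambda\in\mathcal K$, let $r_\lambda=Q-\Pi(Q-\lambda)$, and let $\mathcal R_\star=1-\|\lambda_\star\|^2$.

(a) Both $r_\lambda$ and $Q-r_\lambda$ lie in $\mathcal K$, and $\eta(Q;Y,\lambda)=Q-r_\lambda$. Moreover $r_{\lambda_\star}=\lambda_\star$.

(b) $\mathbb E(\eta(Y)-B)^2=1-G(r_\lambda)=\mathcal R_\star+D(r_\lambda)$, and $\mathbb E\eta'(Y)=1-\langle r_\lambda,s\rangle$.

(c) We have $\bar\lambda\ge\bar r_\lambda$. Call the components of $\{\bar\lambda>\bar r_\lambda\}$ *pools*. On each pool $Q-r_\lambda$ is constant. At points of $(0,1)$ outside the pools, $\lambda$ is continuous and equals $r_\lambda$.

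(d) The function $\lambda_\star$ is continuous on $(0,1]$, vanishes at $1$, and equals $s$ on $\mathcal C$. The measure $\mu_{\lambda_\star}$ is carried by $\mathcal C$. Also $\|\lambda_\star\|\le\|s\|\le1$, and
$$
\lambda_\star(v)\le\hat J(v)/v\le C\sqrt{\log(2/v)}. \tag{4}
$$

Write $\mathcal R_\star(\sigma)$ for the value of $\mathcal R_\star$ when the signal is $B/\sigma$.

**Proposition 1.** The function $\mathcal R_\star(\sigma)$ is continuous and nonincreasing. The equation $\delta(1-\sigma_w^2/\sigma^2)=\mathcal R_\star(\sigma)$ has a unique root $\sigma_0$, and $\mathcal E_{\rm opt}=\sigma_w^2/\sigma_0^2$. This value is attained by the profile $(\sigma_w^2/\sigma_0)\lambda_\star$, where $\lambda_\star$ is computed for $B/\sigma_0$.

A *class* is a subset $\mathcal F\subset\mathcal K$ closed under multiplication by positive constants. For a sparsity bound $\rho\in(0,1]$, its worst-case gap is
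$$
\Gamma(\mathcal F)=\sup_{\substack{B:\ \mathbb EB^2<\infty,\ \mathbb P(B\ne0)\le\rho\\ \sigma_w>0}}\Big[\mathcal E_{\rm opt}-\sup_{\lambda\in\mathcal F}\mathcal E(\lambda)\Big].
$$

**Proposition 2.** Let $\mathcal F$ be a class and $0<\varepsilon\le1$. In both parts, signals satisfy $\mathbb P(B\neq0)\le\rho$.

(a) Suppose that every $B$ with $\mathcal R_\star<\delta$ admits $\lambda\in\mathcal F$ with $D(\lambda)\le\varepsilon$. Then $\Gamma(\mathcal F)\le4\varepsilon/\delta$.

(b) Suppose that some $B$ with $\mathcal R_\star<\delta$ has $D(r_\lambda)>\varepsilon$ for all $\lambda\in\mathcal F$. Then $\Gamma(\mathcal F)\ge c(1-\mathcal R_\star/\delta)\varepsilon$.

## III. Fundamental Limits of Restricted Designs

### A. Arbitrary Lists

A *shape* is the set of positive multiples of one profile. Let $N(\varepsilon)$ be the least number of shapes whose union $\mathcal F$ has $\Gamma(\mathcal F)\le\varepsilon$.

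**Theorem 1.** Fix $\delta>0$ and $\rho\in(0,1]$. In the setting of Section I-E, as $\varepsilon\to0$:

(a) If $\delta<1$ or $\rho<1$, then
$$
\log N(\varepsilon)\asymp\frac{\log^3(1/\varepsilon)}{\log\log(1/\varepsilon)} .
$$

(b) If $\delta>1$ and $\rho=1$, then
$$
\log N(\varepsilon)\asymp\varepsilon^{-1/4}\log^{5/4}(1/\varepsilon).
$$

**Remark 1 (MSE).** The excess MSE equals $\delta\sigma_w^2(1/\mathcal E-1/\mathcal E_{\rm opt})$, which is at least $\delta\sigma_w^2(\mathcal E_{\rm opt}-\mathcal E)$. All our lower bounds therefore apply to the excess MSE in units of $\sigma_w^2$. When $\delta>1$ we have $\mathcal E_{\rm opt}\ge1-1/\delta$, so the upper bounds apply to it as well.

**Remark 2 (Grid search).** Searching $k$ shape parameters, each over polynomially many values in $1/\varepsilon$, visits $\exp O(k\log(1/\varepsilon))$ shapes. Under any parametrization, accuracy $\varepsilon$ then needs $k\ge c\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$ in case (a), and $k\ge c\,\varepsilon^{-1/4}\log^{1/4}(1/\varepsilon)$ in case (b). Here $c$ also depends on the degree of the polynomial.

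### B. Step and Piecewise Affine Sequences

Let $\mathcal S_k$ be the class of profiles with at most $k$ constant pieces. Let $\mathcal P_k$ be the class with at most $k$ affine pieces. Breakpoints are free, and jumps are allowed. Thus $\mathcal S_1$ is LASSO and $\mathcal P_1$ is OSCAR.

**Theorem 2.** Fix $\delta>0$ and $\rho\in(0,1]$. In the setting of Section I-E, for all $k\ge2$,
$$
\Gamma(\mathcal S_k)\asymp k^{-2},\qquad\Gamma(\mathcal P_k)\le Ck^{-4}\log k .
$$
If $\delta>1$ and $\rho=1$, then also $\Gamma(\mathcal P_k)\ge ck^{-4}\log k$.

By Remark 2, piecewise affine profiles use the optimal number of parameters in case (b), up to a constant factor.

## IV. Proof of Main Results

We say that a profile $\lambda$ *serves $B$ at accuracy $\varepsilon$* if $D(r_\lambda)\le\varepsilon$. A shape serves $B$ if one of its members does. Fix $\rho_1\in(0,\min(\rho,1/2)]$ so small that
$$
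\mathbb P(B\ne0)\le\rho_1\quad\Longrightarrow\quad\mathcal R_\star\le\delta/2 . \tag{5}
$$
This is possible because soft thresholding at $t$ has risk at most $2\mathbb E(H-t)_+^2+\rho_1(1+t^2)$.

### A. Upper Bound in Theorem 1(a)

Every signal relevant to Proposition 2(a) has $\hat J(1)\ge c_0>0$. If $\rho<1$, this holds because $\hat J(1)\ge q(0)\ge2(1-\rho)\varphi(0)$. If $\mathcal R_\star<\delta<1$, Cauchy–Schwarz and (4) give
$$
(1-\delta)^2\le\|\lambda_\star\|^4\le\int\lambda_\star\int\lambda_\star^3\le C\hat J(1).
$$
By concavity, $\hat J(v)\ge c_0v$. Put $b=\log(1/\varepsilon)$ and $v_0=\varepsilon^2$.

*1) The contact set is short.* Let $y$ be a contact point and $T=q(y)/V(y)\ge c_0$. There $s=\lambda_\star\le T$. By (2), $q(y+x)\ge q(y)e^{-Tx-x^2/2}$ for $x\ge0$. Integrating over $[0,1]$ gives
$$
V(y)-V(y+1)\ge e^{-1/2}(1-e^{-c_0})V(y).
$$
A greedy choice therefore covers all contact points with $v\ge v_0$ by at most $Cb$ intervals $[y_j,y_j+1]$.

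*2) A code for the signal.* By (1) and Cauchy's estimate, the $i$th Taylor coefficient of $q$ at $y_j$ is at most $(e/i)^{i/2}$ in modulus for $i\geq1$. The coefficients beyond degree $d=\lceil Cb/\log b\rceil$ thus have absolute sum at most $\varepsilon^5$. For each $j$, record $V(y_j)$ and the coefficients up to degree $d$, rounded to multiples of $\varepsilon^5$. The locations $y_j$ are not recorded. There are at most $\exp(Cb^3/\log b)$ codes.

*3) One profile per code.* Take two signals with the same code, and mark the second by a tilde. For $0\le x\le1$,
$$
|V(y_j+x)-\tilde V(\tilde y_j+x)|\le\varepsilon^4,\qquad|q(y_j+x)-\tilde q(\tilde y_j+x)|\le\varepsilon^4 .
$$
Since $\|\tilde s\|\le1$, the function $\tilde J$ is $\frac12$-Hölder with constant one. Hence $\tilde J\ge J-2\varepsilon^2$ on $\mathcal C\cap[v_0,1]$.

Let $\lambda=\min\{\lambda_\star,\lambda_\star(v_0)\}$. The measure $\mu_\lambda$ is carried by that set and has mass at most $C\sqrt b$. By (3) and (4), $D(\lambda)\le C\varepsilon^2b$. For small $\varepsilon$ we obtain
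$$
\tilde G(\lambda)\ge G(\lambda)-C\varepsilon^2\sqrt b\ge\max G-\varepsilon/2 .
$$
Exchanging the two signals gives $\max G\ge\max\tilde G-\varepsilon/2$, and so $\tilde D(\lambda)\le\varepsilon$. We take one such $\lambda$ for each code that occurs and apply Proposition 2(a). ∎

### B. Lower Bound in Theorem 1(a)

We build sparse signals from $b$ distant clusters. Each cluster writes about $b^2/\log b$ bits into the oracle profile. The argument holds for every $\delta$ and $\rho$.

*1) Cluster weights.* Let $\varphi_2$ be the $\mathcal N(0,2)$ density and $U(x)=\int_x^\infty\varphi_2$. For $t>0$, put
$$
\psi(t)=\max_x[\varphi_2(x)-tU(x)].
$$
The maximum is attained only at $x=2t$ and is nondegenerate. The function $\psi$ is decreasing, with values in $(0,1)$.

For a large integer $b$, set $t_j=1/\rho_1+j/b$ for $0\le j\le b$. Choose $w_1,\dots,w_b$ with sum $\rho_1$ and
$$
w_{j+1}/w_j=\phi(t_j),\qquad\phi(t)=\frac{\psi(t)}{\psi(t)+t}.
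$$
These ratios lie in $[c,1/2]$. Let $W_j=\sum_{i>j}w_i$, so that $W_1\le\rho_1/2$. The functions $S_j(t)=w_j\psi(t)-tW_j$ satisfy
$$
S_j(t)-S_{j+1}(t)=w_j(\psi(t)+t)\,[\phi(t)-\phi(t_j)].
$$
Let $I_j$ be the middle half of $[t_{j-1},t_j]$. Since $\phi'\le-c$ on $[t_0,t_b]$,
$$
S_j(t)\ge\max_{i\ne j}S_i(t)+e^{-Cb}\qquad(t\in I_j). \tag{6}
$$

*2) Cluster contents.* Put $m=2^b$ and $d=\lfloor b/\log b\rfloor$. For $a\in\{1,\dots,m\}^d$, let $\nu_a$ be the probability measure with density
$$
\kappa\sum_{i=1}^d\big(m|\varphi^{(i)}|+a_i\varphi^{(i)}\big).
$$
The constant $\kappa$ does not depend on $a$. Since $\int|\varphi^{(i)}|\le\sqrt{i!}$, we have $\kappa\ge e^{-Cb}$.

Let $\pi_a=(1-\vartheta)\delta_0+\vartheta\nu_a$, where $\delta_0$ is the point mass at zero. Define $\psi_a$ like $\psi$, with $\varphi_2$ and $U$ convolved with $\pi_a$. This changes the maximand by $O(\vartheta)$ in $C^1$, uniformly in $a$ and $b$. By nondegeneracy of the maximum, for $t\in[t_0,t_b]$,
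$$
\psi_a(t)=(1-\vartheta)\psi(t)+\vartheta K_a(2t)+O(\vartheta^2),\qquad K_a(x)=(\varphi_2*\nu_a)(x)-\tfrac x2(U*\nu_a)(x).
$$
If $\varphi_3$ is the $\mathcal N(0,3)$ density, then
$$
K_a-K_{a'}=\kappa\sum_i(a_i-a_i')\big[\varphi_3^{(i)}+\tfrac x2\varphi_3^{(i-1)}\big].
$$
Let $i$ be the largest index at which $a$ and $a'$ differ. The right side is $\varphi_3$ times a polynomial of degree $i$, whose leading coefficient has modulus at least $\kappa3^{-i}/2$. By Chebyshev's extremal theorem, a monic polynomial of degree $i$ reaches modulus $(l/4)^i$ on any interval of length $l$. Therefore
$$
\max_{t\in I_j}|K_a(2t)-K_{a'}(2t)|\ge c\kappa(12b)^{-d}\ge e^{-C_1b}.
$$
Take $\vartheta=e^{-C_2b}$ with $C_2$ large. Then $\max_{I_j}|\psi_a-\psi_{a'}|\ge\frac12\vartheta e^{-C_1b}$, while changes of size $O(\vartheta)$ are negligible in (6).

*3) The signals.* Choose labels $a^{(2)},\dots,a^{(b)}$ freely, and keep $a^{(1)}$ fixed. Let $B=0$ with probability $1-\rho_1$. With probability $w_j$, let $B=jM+Z+\xi_j$, where $Z\sim\mathcal N(0,1)$ and $\xi_j\sim\pi_{a^{(j)}}$ are independent. This gives $m^{d(b-1)}\ge\exp(cb^3/\log b)$ signals. For $t\in[t_0,t_b]$, consider
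$$
S(t)=\max_v[\hat J(v)-tv]=\sup_{y\ge0}[q(y)-tV(y)].
$$
Let $M\to\infty$ with $b$ fixed. The supremum over $|y-jM|\le M/2$ tends uniformly to $w_j\psi_{a^{(j)}}(t)-tW_j$. The range $y\le M/2$ gives negative values, because $t\rho_1\ge1$ and $q\le\sqrt{2/\pi}$. The range $y\ge(b+\frac12)M$ gives $o(1)$.

By (6), cluster $j$ attains the maximum when $t\in I_j$. Fix $M$ large, and put $I=\bigcup_{j\ge2}I_j$ and $v_1=2\rho_1/3$. Then:

- for $t\in I$, the maximum defining $S(t)$ is attained in $[0,v_1]$;
- for any two distinct signals, $\max_I|S-\tilde S|\ge e^{-C_3b}$.

*4) A good profile reveals the signal.* Suppose that $\lambda$ serves one of these signals at accuracy $\varepsilon=e^{-7C_3b}$. If $v\le3\rho_1/4$, then $y\ge2M/3$, and the posterior probability of $B\ne0$ is at least $\frac12$. Given the cluster, the sign and $\xi_j$, the posterior variance is $\frac12$. Thus $ds/dy\le\frac34$ in this range, by (2). Property (P3) in the Appendix gives the same bound for $\lambda_\star$. Since $|Q'|\ge1$, the function $Q-\lambda_\star$ decreases at rate at least $\frac14$ on $(0,3\rho_1/4)$.

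On a pool, $Q-r_\lambda$ is constant. As $\|r_\lambda-\lambda_\star\|^2\le\varepsilon$, each pool meets $(0,3\rho_1/4)$ in length at most $C\varepsilon^{1/3}$. Outside the pools, $|\bar\lambda-\hat J|=|\bar r_\lambda-\hat J|\le\sqrt\varepsilon$. The function $\bar\lambda$ is monotone and $\hat J$ is $\frac12$-Hölder, so
$$
\max_{[0,v_1]}|\bar\lambda-\hat J|\le C\varepsilon^{1/6}. \tag{7}
$$
In particular $\bar\lambda(v_1)\le2$.

Suppose that two members of one shape have values of $\bar\lambda(v_1)$ within $\varepsilon$ of each other. Their integrals $\bar\lambda$ are then within $\varepsilon$ on all of $[0,v_1]$. By (7) and step 3, they cannot serve two distinct signals. A shape therefore serves at most $1+2/\varepsilon=e^{O(b)}$ signals.

It follows that any list of fewer than $\exp(c'b^3/\log b)$ shapes leaves some signal unserved. Since $b\asymp\log(1/\varepsilon)$, Proposition 2(b) and (5) finish the proof. ∎

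### C. Upper Bounds in Theorem 2 and Theorem 1(b)

Fix any $B$. Call a nonincreasing function on an interval *compatible* if it agrees with $\lambda_\star$ at both ends and its Stieltjes measure is carried by $\mathcal C$. For a profile assembled from compatible parts, (3) reduces to $D(\lambda)=\|\lambda-\lambda_\star\|^2$.

**Lemma 2.** On a compact interval $I\subset(0,1]$ there is a compatible function with at most three affine pieces and uniform error at most
$$
e(I)=\min\Big\{\operatorname{osc}_I\lambda_\star,\ |I|\int_I|J'''|\Big\}.
$$
The first bound is achieved with two constant pieces.

*Proof.* If $I$ has no contact point, then $\lambda_\star$ is constant on it. Otherwise a single jump at a contact point gives the first bound.

For the second bound there are three cases. If $J''$ has a zero in $I$, then (P3) gives $\operatorname{osc}_I\lambda_\star\le\operatorname{osc}_Is\le|I|\int_I|J'''|$. If $J''>0$, then $\lambda_\star$ is constant, again by (P3). If $J''<0$, then $\mathcal C\cap I$ is an interval, because no chord lies above a concave function. On this interval we replace $\lambda_\star=s$ by its chord, and on either side $\lambda_\star$ is constant. ∎

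For $i\ge0$, call $[2^{-i-1},2^{-i}]$ the $i$th *shell*. Put $A=\hat J(2^{-i})$ and $T=2^iA$. By (4), $T\le C\sqrt{i+1}$. On the shell,
$$
A/2\le\hat J\le A,\qquad0\le\lambda_\star\le2T .
$$
In this subsection, $\lesssim$ allows a factor $e^{C(1+T)}$ with $C$ absolute.

**Lemma 3.** Let $0<\gamma\le\frac12$. On the $i$th shell there exist:

(a) a compatible step function with at most $2+4T/\gamma$ pieces and uniform error at most $\gamma$;

(b) a compatible function with $\lesssim\gamma^{-1/2}\log^{1/4}(1/\gamma)$ affine pieces and squared $L^2$ error $\lesssim2^{-i}\gamma^2$.

*Proof.* For (a), cut the shell each time $\lambda_\star$ has changed by $\gamma$. This also proves (b) when $T\le\gamma^{1/2}\log^{1/4}(1/\gamma)$.

Assume the opposite inequality, and set $\ell=\sqrt{\log(e+1/T)}$. Then $T\ell\lesssim1$ and $\ell\le C\log^{1/2}(1/\gamma)$. It is enough to use $\lesssim\ell/T+\sqrt{\ell/\gamma}$ pieces.

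*Step 1: growth of $q$.* For $y\ge Q(2^{-i})$ we have $q\le A$. For smaller $y\ge0$, concavity of $\hat J$ gives $-V'=q\le TV$. Integrating this inequality, and using evenness and (1), we get for every $y_0$ in the shell
$$
|q(z)|\le A\exp\big(T|z-y_0|+|z-y_0|^2/2\big),\qquad z\in\mathbb C. \tag{8}
$$

*Step 2: windows.* Around each contact point $y_0$ of the shell, place an open window of radius
$$
w=\min\{\ell,\ \operatorname{dist}(y_0,\{q\le A/4\})\}.
$$
Since $q(y_0)\ge A/2$, (8) and Cauchy's estimate give $w\gtrsim1$. Choose finitely many windows that cover the contact points of the shell and overlap at most twice. The part of the shell where $q\ge A/4$ has $y$-length at most $2/T$. Hence $\sum w\le2/T+2\ell\lesssim1/T$.

*Step 3: counting zeros.* We claim that for each window there is a sign $\varsigma=\pm1$ such that $q'''-\varsigma AT^3$ has $\lesssim1+w^2$ zeros in the window.

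Choose an absolute $T_0>0$ such that $100T\ell\le\log2$ whenever $T\le T_0$. First suppose that $T\le T_0$ and $w<\ell$. Then $q$ falls by at least $A/4$ at distance $w$ from $y_0$, and $q\le2A$ within distance $100w$.

If $|q'''|\le10^{-8}A/w^3$ throughout that range, then the quadratic Taylor polynomial $P$ of $q$ at $y_0$ is within $A/100$ of $q$ there. Markov's polynomial inequality gives $|P'|\le0.12A/w$, so the fall is less than $A/4$. This contradiction shows that $|q'''(x)|\ge10^{-8}A/w^3$ at some $x$ with $|x-y_0|\le100w$. In the remaining cases, $T>T_0$ or $w=\ell$, take $x=y_0$.

Choose $\varsigma$ opposite to the sign of $q'''(x)$. In every case,
$$
|q'''(x)-\varsigma AT^3|\ge\max\{|q'''(x)|,AT^3\}\ge Ae^{-C(1+w^2)}.
$$
Apply Jensen's formula to the discs of radii $101w$ and $303w$ about $x$, bounding $q'''$ by (8) and Cauchy's estimate. This proves the claim.

*Step 4: intervals of convexity.* On each window define
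$$
g(y)=q'(y)/A-\varsigma T^3(y-y_0)^2/2 .
$$
Cut the shell at the ends of the windows, and assign each covered part to one window. Cut further at the zeros of $g''$ and $g'$. Then shrink each part to the convex hull of its contact points.

By step 3 and Rolle's theorem, this leaves $K\lesssim\sum(1+w^2)\lesssim\ell/T$ intervals $U_j$ with disjoint interiors and endpoints in the contact set. Between them, $\lambda_\star$ is constant. On each $U_j$, both $g$ and $g'$ are monotone, and $A/4\le q\le A$. In particular $\sum|U_j|\le2/T$.

At contact points, $-q'=\lambda_\star\hat J$. On the shell, this product is at most $2AT$ and has total variation at most $4AT$. The quadratic term in $g$ has derivative at most $T^3\ell$ in modulus. Writing $\Delta_j=\operatorname{osc}_{U_j}g+\operatorname{osc}_{U_j}\lambda_\star$, we conclude that
$$
\sum_j\Delta_j\lesssim T,\qquad\sum_j\int_{U_j}|q''|\lesssim AT,\qquad|q'|\lesssim AT\ \text{ on each }U_j. \tag{9}
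$$

*Step 5: the mesh.* Direct differentiation gives
$$
J'''=-(q^2q'''-4qq'q''+3q'^3)/q^5 .
$$
Let $U\subset U_j$ be a $y$-interval with image $I$ in the variable $v$. Then $|I|\le A|U|$, and by (9),
$$
e(I)\lesssim|U|\int_U|g''|+T|U|\int_U\frac{|q''|}{A}+T^3|U|^2 . \tag{10}
$$
With $\lesssim\gamma^{-1/2}$ cuts in total, we can ensure that $|U|\le\sqrt\gamma/T$ and $\int_U|q''|\le A\sqrt\gamma$ on every part. The last two terms of (10) are then $\lesssim\gamma$.

For the first term, put $n_j=\max\{1,\lceil\sqrt{\Delta_j/\gamma}\rceil\}$. Measure distance from the end of $U_j$ at which $|g'|$ is largest. At distance $x$ we have $|g'|\le\Delta_j/x$.

For each integer $h\ge0$ with $n_{j,h}:=n_j2^{-h/8}\ge1$, consider the distances between $2^{-h-1}|U_j|$ and $2^{-h}|U_j|$. Cut this range into $O(n_{j,h})$ intervals satisfying
$$
|U|\le\frac{2^{-h}|U_j|}{n_{j,h}},\qquad\int_U|g''|\le\frac{2^h\Delta_j}{|U_j|\,n_{j,h}} .
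$$
On these intervals the first term of (10) is at most $2^{h/4}\gamma$. The rest of $U_j$ has length at most $|U_j|n_j^{-8}$, and there $e\le\Delta_j\le n_j^2\gamma$.

Apply Lemma 2 on the common refinement. The squared error is
$$
\lesssim\sum_jA|U_j|\gamma^2\Big(\sum_h2^{-h/2}+n_j^{-4}\Big)\lesssim2^{-i}\gamma^2 .
$$
By Cauchy–Schwarz and (9), the number of pieces is
$$
\lesssim\gamma^{-1/2}+\sum_jn_j\lesssim\gamma^{-1/2}+K+\sqrt{KT/\gamma}\lesssim\ell/T+\sqrt{\ell/\gamma}.\qquad∎
$$

We now assemble the shells. Given a small $\gamma$, apply Lemma 3 with $\gamma_i=2^{i/4}\gamma$ for as long as $\gamma_i\le\frac12$. Extend the result by a constant to the remaining interval, which has length at most $16\gamma^4$. By (4), that interval contributes $O(\gamma^2)$ to the squared error.

The factors hidden in $\lesssim$ are at most $e^{C\sqrt{i+1}}$, so all sums over shells converge. We obtain profiles with $D(\lambda)\le C\gamma^2$, having either $C/\gamma$ constant pieces or $C\gamma^{-1/2}\log^{1/4}(1/\gamma)$ affine pieces. Proposition 2(a) gives both upper bounds of Theorem 2.

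The piecewise affine profiles just built, with $k$ pieces, are bounded by $C\sqrt{\log k}$. Round their breakpoints and endpoint values to multiples of $k^{-20}$. This moves a profile by $O(k^{-8})$ in $L^2$. Since $G(g)=2\langle g,s\rangle-\|g\|^2$ and $\|s\|\le1$, it changes $D$ by $o(k^{-4})$.

Thus a list of $\exp(Ck\log k)$ shapes has gap at most $Ck^{-4}\log k$. Taking $k\asymp\varepsilon^{-1/4}\log^{1/4}(1/\varepsilon)$ proves the upper bound in Theorem 1(b). ∎

### D. Lower Bounds for Dense Overdetermined Problems

Let $\delta>1$ and $\rho=1$. We add a ripple to a wide Gaussian. A good profile will have to place its increments at the crests of the ripple, whose positions we control.

*1) The ripple.* For large $L$, put
$$
\omega=\tfrac18\sqrt{\log L},\qquad m=\lfloor L^{1/16}\rfloor,\qquad\alpha=L^{-3/2},\qquad\gamma=\frac1{\omega L^2}.
$$
Use the variable $x=\omega y$, and call $[\pi j-\frac\pi2,\pi j+\frac\pi2]$ the $j$th cell. Group the cells inside $[\omega L,2\omega L]$ into as many blocks of $K$ consecutive cells as possible, where $K$ is an absolute constant chosen below. There are $R\asymp\omega L$ blocks.

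Give each block a label in $\{1/m^2,2/m^2,\dots,1/m\}$, and let $\xi_j$ be the label of the block containing cell $j$. Set $\xi_{-j}=-\xi_j$, and $\xi_j=0$ for all other cells. With $F(x)=(\sin x/x)^2$, define the odd function
$$
h(x)=\sin x-\sum_j(-1)^j\xi_jF(x-\pi j).
$$
We have $\sum_jF(x-\pi j)=1$ and $1-F(u)\le u^2/3$. Hence $|h|\le2$, and for $|u|\le\pi/2$,
$$
|(-1)^jh(\pi j+u)-\sin u+\xi_j|\le u^2/m .
$$
For $|u|\le4/m$, this gives $(-1)^jh(\pi j+u)=u-\xi_j+O(m^{-3})$. On the rest of the cell it gives $|h|\ge1/m$. So $h$ has a zero in every cell, and
$$
h^2\ge cm^{-4}\quad\text{outside}\quad\mathcal Z=\bigcup_j\{|x-\pi j-\xi_j|\le m^{-2}/8\}. \tag{11}
$$

*2) The signals.* Let $q_0$ be the density of $|\mathcal N(0,L^2)|$, with upper quantile function $Q_0$. Put
$$
q(y)=q_0(y)\,[1-\alpha h^2(\omega y)]/z_0,
$$
where $z_0=1+O(\alpha)$ normalizes $q$. We check that $q$ comes from a signal distribution.

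By Parseval's identity, $h$ is the Fourier transform of a complex measure on $[-2,2]$ of total variation at most $C\sqrt{\omega L}$. So $h^2(\omega y)=\int e^{ity}\,d\zeta(t)$, where $\zeta$ is carried by $[-4\omega,4\omega]$ and has total variation at most $C\omega L$.

Let $B_0\sim\mathcal N(0,L^2-1)$ and $\chi=L^2/(L^2-1)$. Then
$$
\mathbb E\big[e^{i\chi tB_0+\chi t^2/2}\mid B_0+H=y\big]=e^{ity}.
$$
The real even function $\tilde h(u)=\int e^{i\chi tu+\chi t^2/2}\,d\zeta(t)$ is bounded by $C\omega L^{5/4}=o(1/\alpha)$. Reweighting the law of $B_0$ by $(1-\alpha\tilde h)/z_0$ therefore gives a probability law whose observation density is $q$. In this way we obtain $m^R$ signals.

*3) Consequences of near-optimality.* Let $s_0(y)=y/L^2$ and $s_1=s_0/(1-\alpha h^2)$, where $h$ is evaluated at $\omega y$. For $r\in\mathcal K$, viewed as a function of $y$, we have $G(r)=2\int q\,dr-\int qr^2$. Since $-q_0'=q_0s_0$, completing the square gives $G(r)=\int qs_1^2-\mathcal L(r)$, with
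$$
\mathcal L(r)=\int q\,(r-s_1)^2\,dy+\frac{2\alpha}{z_0}\int q_0h^2\,dr .
$$
Also $\|s_1-s_0\|\le C\alpha/L=o(\gamma)$. Consider the step function that jumps to the value of $s_0$ at one zero of $h$ in each cell. It stays within $2\pi\gamma$ of $s_0$, and its second term vanishes. Thus $\min\mathcal L\le C\gamma^2$.

Suppose that $\lambda$ serves the signal at accuracy $\gamma^2$, and let $r=r_\lambda$. Then $\mathcal L(r)\le C\gamma^2$. On $[0,3L]$ both densities are of order $1/L$, so by (11),
$$
\frac1L\int_0^{3L}(r-s_0)^2\,dy\le C\gamma^2,\qquad
\int_{\{y\le3L,\ \omega y\notin\mathcal Z\}}dr\le\frac{C\gamma^2Lm^4}{\alpha}=o(R\gamma). \tag{12}
$$
The constant in the first bound does not depend on $K$.

On at least three quarters of the blocks, the root mean square of $r-s_0$ is therefore at most $C'\gamma$. The function $s_0$ rises by $\pi K\gamma$ across a block. If $r$ rises by less than $3\gamma$, that root mean square is at least $(\pi K/\sqrt{12}-3)\gamma$. We fix $K$ so that this exceeds $C'\gamma$.

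Combining this with the second bound in (12), at least half of the blocks are *good* in the following sense:

- $dr$ gives the block mass at least $3\gamma$;
- $dr$ gives mass at most $\gamma$ to the points outside $\mathcal Z$ within $x$-distance one of the block.

*4) Reading the labels from the shape.* On a pool, $r$ has slope one in $y$. By the first bound in (12), every pool meeting $[L/2,5L/2]$ has length at most $C(L\gamma^2)^{1/3}\le C/L$. By Lemma 1(c), $\mu_\lambda$ and $\mu_r$ agree outside these pools and give each of them the same mass. In the same range, $|Q-Q_0|\le CL\alpha$.

Let $\mu$ be the image of $\mu_\lambda$ under $v\mapsto\omega Q_0(v)$. This measure depends only on $\lambda$ and $L$. Near the blocks, it arises from $dr$ by moving mass an $x$-distance $O(\omega L^{-1/2})=o(m^{-2})$.

Consequently, in each good block, more than half of the $\mu$-mass lies within $m^{-2}/4$ of $\pi\mathbb Z+\xi$, where $\xi$ is the label of the block. At most one label can have this property, and rescaling $\lambda$ does not affect it.

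A shape thus proposes at most one label per block, and is correct on at least half of the blocks of any signal that it serves. It serves at most $2^Rm^{R/2}$ of the $m^R$ signals. A list of $N$ shapes that serves all of them must have
$$
\log N\ge R(\tfrac12\log m-\log2)\asymp L\log^{3/2}L .
$$
Since $\mathcal R_\star\le1<\delta$, Proposition 2(b) shows that any shorter list has gap at least $c\gamma^2\asymp1/(L^4\log L)$. Choosing $L\asymp(\varepsilon\log(1/\varepsilon))^{-1/4}$ proves the lower bound in Theorem 1(b).

Finally, if $\lambda$ is affine over a block, then $\mu$ has nearly constant density there, and the block cannot be good. A profile in $\mathcal P_k$ therefore serves none of the signals when $R>2k$. Taking $\omega L\asymp k$ gives
$$
\Gamma(\mathcal P_k)\ge c\gamma^2=c\,\omega^2/(\omega L)^4\asymp k^{-4}\log k.\qquad∎
$$

### E. Lower Bound for Step Sequences

Let $B$ be $\mathcal N(0,1)$ with probability $\rho_1$, and zero otherwise. As $y\to\infty$, we have $s\to\infty$ and $ds/dy\to\frac12$. Hence on some fixed unit interval in $y$, $\lambda_\star=s$ has slope in $[\frac14,\frac34]$.

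Let $\lambda\in\mathcal S_k$. Every pool not containing $v=1$ contains a jump of $\lambda$. Otherwise $\bar\lambda$ would be a chord lying above the concave function $\bar r_\lambda$. So there are at most $k$ pools.

By Lemma 1(c), $r_\lambda$ has at most $2k+1$ affine pieces in $y$, each of slope $0$ or $1$. Let $l_j$ be their lengths inside the unit interval. Then
$$
D(r_\lambda)\ge\|r_\lambda-\lambda_\star\|^2\ge c\sum_jl_j^3\ge c(2k+1)^{-2}.
$$
Proposition 2(b) and (5) complete the proof of Theorem 2. ∎

## V. Concluding Remarks

The oracle of [1] can be approached uniformly by a finite list of shapes. Except when $\delta=\rho=1$, we have determined the logarithm of the shortest length up to constants. Three questions remain.

1. At $\delta=\rho=1$, our proofs give the lower bound of Theorem 1(a) and the upper bound of Theorem 1(b). We do not know the true order.
2. We let $p\to\infty$ before $\varepsilon\to0$. The statistical cost of selecting from the list at finite $p$ is not addressed.
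3. The same question can be asked for the power-optimal designs of [1].

## Appendix

### A. Proof of Lemma 1

We use the following standard properties of isotonic projection [14].

- **(P1)** $\overline{\Pi g}$ is the least concave nondecreasing majorant of $\bar g$. The function $\Pi g$ is constant on each component of $\{\overline{\Pi g}>\bar g\}$.
- **(P2)** $\langle g-\Pi g,\Pi g\rangle=0$, and $\langle g-\Pi g,h\rangle\le0$ for $h\in\mathcal K$.
- **(P3)** $\Pi$ preserves pointwise order. If $g$ has locally bounded variation, the decrease of $\Pi g$ over an interval is at most the largest decrease of $g$ over a subinterval.

The last assertion follows by comparing one-sided derivatives at the first and last points of the interval where the majorant touches. Property (P3) implies that $a-\Pi(a-b)\in\mathcal K$ whenever $a,b\in\mathcal K$.

(a) In quantile form, $\eta\circ Q$ minimizes $\|Q-\lambda-f\|$ subject to $f\in\mathcal K$ and $Q-f\in\mathcal K$. The projection $\Pi(Q-\lambda)$ is feasible, so it is the minimizer. By (2), $Q-s\in\mathcal K$. Hence $Q-\lambda_\star=Q-\Pi(Q-(Q-s))\in\mathcal K$, which gives $r_{\lambda_\star}=\lambda_\star$.

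(b) Integrating over $H$ gives
$$
J(v)=\mathbb E\big[H\operatorname{sign}(Y)\,\mathbf 1\{|Y|>Q(v)\}\big]. \tag{13}
$$
So $s$ is the conditional mean of $H\operatorname{sign}(Y)$ given $|Y|$. Now expand $\eta(Y)-B=H-\operatorname{sign}(Y)r_\lambda$, and use Stein's identity $\mathbb E\eta'(Y)=\mathbb E[H\eta(Y)]$. Property (P2) gives $G(\lambda_\star)=\|\lambda_\star\|^2$ and the identity (3).

(c) Apply (P1) to $Q-\lambda$, for which the majorant exceeds the integral by $\bar\lambda-\bar r_\lambda$. The function $r_\lambda$ is continuous, because $r_\lambda$ and $Q-r_\lambda$ are both nonincreasing and $Q$ is continuous. Where $\bar\lambda=\bar r_\lambda$, comparison of derivatives gives $\lambda(v-)\le r_\lambda(v)\le\lambda(v+)$. Monotonicity of $\lambda$ forces equality.

(d) Continuity and $\lambda_\star(1)=0$ follow from (a), and the statements about $\mathcal C$ follow from (P1). The bound $\|s\|\le1$ follows from (13) and Jensen's inequality. By (13), $J(v)$ is at most the integral of the upper quantile function of $|H|$ over $(0,v)$. This bound is concave and nondecreasing, so it also bounds $\hat J$. That proves (4). ∎

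### B. Proof of Proposition 1

The quantity $\sigma\sqrt{\mathcal R_\star(\sigma)}$ is the infimum of $(\mathbb E[f(B+\sigma H)-B]^2)^{1/2}$ over odd, nondecreasing, 1-Lipschitz $f$. It is therefore 1-Lipschitz in $\sigma$.

For monotonicity, fix $v$. Among $\{-1,0,1\}$-valued variables $X$ with $\mathbb P(X\ne0)=v$, let $X_\sigma$ maximize $\mathbb E[X(B+\sigma H)]$. By (13), $J(v)=\mathbb E[X_\sigma H]$ for the signal $B/\sigma$. Adding the optimality inequalities at two values of $\sigma$ shows that this is nondecreasing in $\sigma$. The same then holds for $\max G=1-\mathcal R_\star(\sigma)$.

Since $\mathcal R_\star(\sigma)\le\mathbb EB^2/\sigma^2$, the equation has exactly one root $\sigma_0$. By Fact 1(ii), every admissible profile satisfies $\delta(1-\sigma_w^2/\sigma_*^2)\ge\mathcal R_\star(\sigma_*)$, so $\sigma_*\ge\sigma_0$.

For $\lambda_\star$, which is nonzero, Lemma 1(b) and (P2) give $\mathbb E\eta'=\mathcal R_\star$. At $\sigma_0$ this equals $\delta(1-\sigma_w^2/\sigma_0^2)<\delta$. The stated profile thus solves both equations of Fact 1(ii), with $\sigma=\sigma_0$ and $\tau=\sigma_0^2/\sigma_w^2$. ∎

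### C. Proof of Proposition 2

(a) Fix $B$ and $\sigma_w$. We may assume $\mathcal E_{\rm opt}>4\varepsilon/\delta$. Define $\sigma_1>\sigma_0$ by $\sigma_w^2/\sigma_1^2=\mathcal E_{\rm opt}-4\varepsilon/\delta$, and work with the signal $B/\sigma_1$. By Proposition 1,
$$
\mathcal R_\star+4\varepsilon\le\delta(1-\sigma_w^2/\sigma_1^2). \tag{14}
$$
Choose $\lambda\in\mathcal F$ with $D(\lambda)\le\varepsilon$. For $a\in[1,2]$, write $r=r_{a\lambda}$ and $u=r-\lambda_\star$.

Since $Q-s\in\mathcal K$, (P2) gives $\langle r-a\lambda,r-s\rangle\le0$. Expanded, this says
$$
\|u\|^2+\langle r,\lambda_\star-s\rangle\le a\langle u,\lambda-\lambda_\star\rangle+a\langle\lambda,\lambda_\star-s\rangle+(a-1)\langle u,\lambda_\star\rangle .
$$
Using $2a\langle u,\lambda-\lambda_\star\rangle\le\|u\|^2+a^2\|\lambda-\lambda_\star\|^2$, we obtain
$$
0\le D(r)\le a^2\varepsilon+2(a-1)\langle u,\lambda_\star\rangle .
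$$
At $a=2$ this forces $\langle u,\lambda_\star\rangle\ge-2\varepsilon$. Take the smallest $a\in[1,2]$ with this property. By continuity, either $a=1$ or equality holds. In both cases
$$
D(r)\le4\varepsilon,\qquad1-\|r\|^2\le\mathcal R_\star+4\varepsilon . \tag{15}
$$
By (14) and (15), the number
$$
\theta_1=\frac{\sigma_1}2\Big(1+\frac{\sigma_w^2}{\sigma_1^2}-\frac{1-\|r\|^2}{\delta}\Big)
$$
is positive, and $\lambda\ne0$ if $\delta\le1$. Run SLOPE with the profile $\theta_1a\lambda\in\mathcal F$.

Fact 1(iii) and Lemma 1(b) give $\partial_\theta\Psi=0$ and $\partial_\sigma\Psi\ge0$ at $(\sigma_1,\theta_1)$. For $\sigma\ge\sigma_1$, convexity and concavity then yield
$$
\max_\theta\Psi(\sigma,\theta)\ge\Psi(\sigma,\theta_1)\ge\Psi(\sigma_1,\theta_1)=\max_\theta\Psi(\sigma_1,\theta).
$$
Hence $\sigma_*\le\sigma_1$, which is the claim.

(b) Choose $\sigma_w^2=1-\mathcal R_\star/\delta$, so that $\sigma_0=1$. Let $\lambda\in\mathcal F$ be admissible, with solution $(\sigma,\tau)$ in Fact 1(ii). Then $\sigma\ge1$ and $\tau\lambda\in\mathcal F$.

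Proximal operators are nonexpansive. By Fact 1(i), the estimates produced by the profile $\tau\lambda$ from $B+\sigma H$ and from $B+H$ differ by at most $\sigma-1$ in root mean square. Therefore
$$
\sqrt{\mathcal R_\star+\varepsilon}\le\sqrt{\mathcal R_\star+\delta(\sigma^2-1)}+\sigma-1 .
$$
Squaring and using $\mathcal R_\star\le1$ gives $\sigma-1\ge c\varepsilon$. Thus $\mathcal E_{\rm opt}-\mathcal E(\lambda)=\sigma_w^2(1-\sigma^{-2})\ge c'\sigma_w^2\varepsilon$. ∎
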